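# The Exact Approximation Ratio of Largest-Ratio-First Scheduling in Mobile Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the Largest-Ratio-First (LRF) algorithm minimizes the total weighted completion time of crowdsourcing tasks when the crowd workers have equal speeds and different contact times. The guarantees of Chen (2025, 2026) grow with the spread of the contact times, that is, the largest divided by the smallest. We prove that the approximation ratio over all instances is exactly $(3+\sqrt5)/4\approx1.309$. We also give its exact value for every number of workers and every bound on the spread. The classical bound $(1+\sqrt2)/2$ remains valid for all numbers of workers precisely up to spread $2.3367\ldots$, and it holds for any spread if no service time is below the largest difference of contact times. Finally, we consider all deterministic rules that rank each task by its own service time and weight and then assign the tasks to least-loaded workers. None of them has a better ratio than $(3+\sqrt5)/4$, even if the ranking is chosen with knowledge of the contact times.

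**Keywords:** Mobile Crowdsourcing, Task Scheduling, Lower Bound, Priority Rule, Machine Available Times

## 1 Introduction

A user of a mobile social network can pass sensing or computing tasks to the people that he or she meets. This needs no central platform, but it causes delay. The requester must meet a crowd worker once to hand over a task and again to receive the result. Since some workers are met far more often than others, each worker adds a different contact time to its tasks.

The simplest scheduler for this setting is the Largest-Ratio-First (LRF) algorithm. It sorts the tasks by weight per unit of service time and gives each one to a least-loaded worker. In the experiments of Chen [2], the reported differences between LRF and the best tested method based on linear programming are below one percent. Yet the guarantee proved there for LRF can be arbitrarily large, and Chen asks whether it can be improved. This paper finds the best possible guarantee and shows that no other fixed ranking of the tasks has a better one.

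### 1.1 Related Work

Zhang *et al.* [12] introduced the model and claimed a ratio of $3/2$ for LRF. Chen [2] refuted an inequality in their proof and derived the bound $\max\{\frac32,\frac{w_{max}}{w_{min}}\kappa\}$. Here $\kappa$ is the spread of the contact times, and $w_{max},w_{min}$ are the extreme weights. The same paper states a bound of $2-\frac1m$ for $m$ workers and long tasks, and obtains an expected ratio of $1.5+\epsilon$ from a linear program. Chen [3] later improved the bound for LRF to $\max\{\frac32,\kappa\}$ and gave a randomized $(1.45+\epsilon)$-approximation that also covers unrelated workers.

In scheduling terms, the workers are identical machines that become available at different times. When all are available at time zero, Eastman *et al.* [4] proved the bound $3/2$, and Kawaguchi and Kyan [6] found the tight ratio $(1+\sqrt2)/2$. Schwiegelshohn [7] simplified their proof, and Jäger and Skutella [5] determined the ratio for each $m$. A short proof through a linear program is due to von Aspern *et al.* [10]. This special case also has a polynomial-time approximation scheme [8].

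For unequal available times, Webster [11] gave lower bounds on the optimum. The closest work is that of von Aspern, Buld and Pinedo [9]. They extend the Kawaguchi–Kyan bound to available times in $\{0,1\}$ with integer service times, and show by a counterexample that it fails in general. It is thus known that unequal contact times make LRF worse. To our knowledge, the extent of the loss has not been determined.

The rules considered in Section 4 are a form of the fixed-order priority algorithms of Borodin *et al.* [1]. Our lower bounds concern classes of algorithms and are not computational hardness results.

### 1.2 Our Contributions

- We determine the ratio $R(m,\kappa)$ of LRF for $m\ge2$ workers and spread at most $\kappa$ (Theorem 3.5). With no restriction on the spread, it is
$$1+\frac{\sqrt{5m^2-6m+2}-m}{4m-2},$$
which increases to $(3+\sqrt5)/4$. Hence the ratio claimed in [12] is valid, and on workers of equal speed LRF has a better guarantee than those proved for the linear programming algorithms of [2, 3].

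- We prove that no deterministic priority rule with least-loaded assignment beats $R(m,\kappa)$ if its ranking is independent of the contact times. If the ranking may depend on them, the ratio over all instances is still at least $(3+\sqrt5)/4$ (Theorem 4.1).

- We show that the bound $(1+\sqrt2)/2$ holds for all $m$ exactly when $\kappa\le2.3367\ldots$ (Corollary 3.6). It also holds, and is tight, when no service time is below the largest difference of contact times (Theorem 3.7). This extends the result of [9] to arbitrarily many distinct, real contact times.

- As by-products, we show that the online algorithm CosMOS, in the version of [2], has expected ratio exactly $2$ against online policies (Theorem 3.8), and that the linear program of [2] cannot certify a ratio below $3/2$ (Theorem 5.1).

### 1.3 Organization

Section 2 describes the model. Section 3 analyzes LRF, Section 4 treats general priority rules, and Section 5 treats the linear program. Section 6 lists numerical values, and Section 7 closes with open questions.

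## 2 Notation and Preliminaries

We follow the model of [2, 12]. There are $m\ge2$ crowd workers $u_1,\dots,u_m$. The requester meets $u_j$ at rate $\lambda_j$, so the two meetings take an expected *contact time* $e_j=2/\lambda_j$. There are $n$ indivisible tasks $s_1,\dots,s_n$, and $s_i$ has service time $\tau_i>0$, weight $w_i>0$ and *ratio* $w_i/\tau_i$.

A schedule gives each worker $u_j$ an ordered set $\mathcal S_j$ of tasks. A task $s_i\in\mathcal S_j$ *starts* at $e_j+T_i$ and completes at $C_i=e_j+T_i+\tau_i$, where $T_i$ is the total service time ahead of it in $\mathcal S_j$. The cost is $WCT=\sum_iw_iC_i$, and its minimum is $WCT_{OPT}$. The approximation ratio of an algorithm on a class of instances is the supremum of $WCT/WCT_{OPT}$ over that class. The subscripts $min$ and $max$ denote extreme values, and $x_+=\max\{x,0\}$.

**Definition 1.** The *workload* of $u_j$ is $L_j=e_j+\sum_{s_i\in\mathcal S_j}\tau_i$. The *spread* of an instance is $e_{max}/e_{min}=\lambda_{max}/\lambda_{min}$.

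**Definition 2.** A *list schedule* takes the tasks in a given order and appends each to a worker whose current workload is smallest. LRF is the list schedule for a non-increasing order of the ratios.

Ties between workers affect neither the multiset of workloads nor the completion times of a list schedule.

An instance has *unit ratios* if $w_i=\tau_i$ for all $i$. Summing $2\tau_iC_i=C_i^2-(C_i-\tau_i)^2+\tau_i^2$ shows that, in such an instance,
$$2\,WCT=\sum_j(L_j^2-e_j^2)+\sum_i\tau_i^2.\tag{1}$$
In particular, the cost does not depend on the order within each worker.

The following reduction is standard [6, 7]. Contact times do not affect its proof.

**Lemma 2.1.** *Index the tasks in LRF order, and let $\rho\ge1$ and $\beta\ge0$. Suppose that*
$$WCT_{LRF}\le\rho\,WCT_{OPT}+\beta\sum_iw_i\tau_i$$
*holds for every prefix $s_1,\dots,s_k$, listed in this order, when the weights are replaced by the service times. Then it holds for the original instance.*

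*Proof.* Let $\gamma_k=w_k/\tau_k-w_{k+1}/\tau_{k+1}\ge0$ for $k<n$, and $\gamma_n=w_n/\tau_n$. Every schedule satisfies
$$\sum_iw_iC_i=\sum_k\gamma_k\sum_{i\le k}\tau_iC_i.$$
For LRF, the inner sum is the unit-ratio cost of the list schedule of the prefix. For an optimal schedule, it is at least the unit-ratio optimum of the prefix, since deleting tasks delays no other task. Also, $\sum_iw_i\tau_i=\sum_k\gamma_k\sum_{i\le k}\tau_i^2$. Adding the assumed inequalities with multipliers $\gamma_k$ proves the lemma. ∎

## 3 Largest-Ratio-First Based Task Scheduling

For $m\ge2$ and $1<\kappa\le\infty$, put $c=\frac m{m-1}$, $\sigma=\frac1{\kappa-1}$, and
$$K_m=1+\max_{1\le k\le m-1}\frac{\sqrt{k(2m-k)}-k}{2m},$$
$$G_m(\kappa)=1+\frac1{\sigma+c+\sqrt{c^2+2c+2+(2c+4)\sigma}}.$$
Set $G_m(1)=1$, and define
$$R(m,\kappa)=\max\{K_m,\ G_m(\kappa)\}.$$

The number $K_m$ is the ratio found in [5] for zero contact times. For $x=k/m$, the Cauchy–Schwarz inequality gives $\sqrt{x(2-x)}+(1-x)\le\sqrt2$, with equality at $x=1-1/\sqrt2$. Hence $K_m\le(1+\sqrt2)/2$, and $K_m$ tends to this value. The number $G_m(\kappa)$ is non-decreasing in both arguments and has supremum $(3+\sqrt5)/4$.

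Throughout this section, $\rho=1+\delta$ is a candidate ratio and $\theta=1/\kappa$. Both the lower and the upper bound lead to the function
$$\Psi_k(a,b)=\frac{k(1-\rho a)^2}{2\delta}-\frac{\rho km}{m-k}(1-a)^2-\delta k(1-a^2)-\delta(m-k)(1-b^2),\tag{2}$$
where $\delta>0$, $1\le k\le m-1$ and $0\le a\le b\le1$. Only its first term can be positive.

**Fact 3.1.**

*(i) If $\delta\ge(\sqrt{k(2m-k)}-k)/(2m)$, then $\Psi_k(0,0)\le0$. Equality in the hypothesis gives $\Psi_k(0,0)=0$.*

*(ii) Let $\kappa>1$. If $\rho\ge G_m(\kappa)$ and $\rho\theta<1$, then $\Psi_k(\theta,1)\le0$. If $\rho=G_m(\kappa)$, then $\rho\theta<1$ and $\Psi_1(\theta,1)=0$.*

*Proof.* Part (i) follows from
$$2\delta(m-k)\Psi_k(0,0)=k(m-k)-2\delta km-2\delta^2m^2.$$

For (ii), we have $1-\rho\theta=(1-\theta)(1-\delta\sigma)$ and $1-\theta^2=(1-\theta)^2(1+2\sigma)$. Since $\frac m{m-k}\ge c$,
$$\Psi_k(\theta,1)\le\frac{k(1-\theta)^2}{2\delta}\Big[(1-\delta\sigma)^2-2c\delta(1+\delta)-2\delta^2(1+2\sigma)\Big],$$
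with equality for $k=1$. The condition $\rho\theta<1$ means $\delta\sigma<1$, and in this range the bracket decreases in $\delta$. With $x=1/\delta-\sigma$, the bracket equals
$$\delta^2\big[x^2-2cx-2c-2-(2c+4)\sigma\big].$$
It therefore vanishes at $\delta=G_m(\kappa)-1$, and this value satisfies $\delta\sigma<1$. ∎

### 3.1 Worst-Case Instances

As in [6] and in the four-task example of [2], the list consists of short tasks followed by long ones. The value $G_m(\kappa)$ arises when the short tasks use up the head start of the only frequently met worker.

**Theorem 3.2.** *For all $m\ge2$ and $1\le\kappa\le\infty$, there are unit-ratio instances with $m$ workers, spread at most $\kappa$ and two distinct service times, on which listing the short tasks first gives $WCT/WCT_{OPT}\ge R(m,\kappa)-o(1)$.*

*Proof.* Take $k$ workers with contact time $a$ and $m-k$ workers with contact time $b$, where $0\le a\le b\le1$ and $a<1$. A contact time of zero is replaced by $\varepsilon/2$, which does not affect the limits below. The list contains
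$$\big\lceil\big(k(1-a)+(m-k)(1-b)\big)/\varepsilon\big\rceil$$
tasks of length $\varepsilon$, followed by $k$ tasks of length $p$. Let $\varepsilon\to0$.

After the short tasks, the average workload is $1+O(\varepsilon)$. Each workload is at most $1$ or within $\varepsilon$ of the smallest, so all of them are $1+O(\varepsilon)$. The cost of the list schedule therefore tends to
$$W=\tfrac12\big[k(1-a^2)+(m-k)(1-b^2)\big]+kp(1+p).$$
Another schedule gives one long task to each of the first $k$ workers and divides the short tasks evenly among the others. Its cost tends to
$$W^*=kp(a+p)+\frac{m-k}2\left[\Big(1+\frac{k(1-a)}{m-k}\Big)^2-b^2\right].$$
If $\rho a<1$, choose $p=(1-\rho a)/(2\delta)$. Using $2(1-a)=(1-a^2)+(1-a)^2$, we obtain
$$2(W-\rho W^*)=\Psi_k(a,b).$$

By Fact 3.1, the right-hand side is zero in two cases. The first is $a=b=0$ and $\rho=K_m$, with the maximizing $k$, and has spread $1$. The second, for $\kappa>1$, is $k=1$, $a=\theta$, $b=1$ and $\rho=G_m(\kappa)$, and has spread at most $\kappa$. ∎

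For $\kappa=\infty$ and $m\to\infty$, the length of the long task tends to the golden ratio $\varphi=(1+\sqrt5)/2$, and $W/W^*$ tends to
$$\frac{\frac12+\varphi(1+\varphi)}{\varphi^2+1}=\frac{3+\sqrt5}4.\tag{3}$$

### 3.2 Offline Task Scheduling

We now show that no instance is worse. Consider a list schedule and an optimal schedule of a unit-ratio instance, with workloads $L_j$ and $L_j^*$ and costs $WCT$ and $WCT^*$. By (1),
$$F:=2(WCT-\rho\,WCT^*)=\sum_j\big(L_j^2-\rho(L_j^*)^2+\delta e_j^2\big)-\delta\sum_i\tau_i^2.\tag{4}$$

Scale the instance so that $\min_jL_j=1$. Every task of the list schedule then starts by time $1$, so a worker with $e_j>1$ has no task in it. Lower each such $e_j$ to $1$, keeping both assignments. This leaves $WCT$ unchanged and does not increase $WCT^*$ or the spread. To bound $F$ from above, we may thus assume that
$$e_j\le1\le L_j\ \text{ for all }j,\quad\text{and every task of the list schedule starts by time }1.\tag{5}$$

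Write $L_j=1+q_j$ and $L_j^*=1+z_j$. If $q_j>0$, the last task of $u_j$ in the list schedule has length at least $q_j$. Hence $\sum_jq_j^2\le\sum_i\tau_i^2$. Since $\sum_jz_j=\sum_jq_j$, equation (4) becomes
$$F=\sum_j\big[q_j^2-2\delta q_j-\rho z_j^2-\delta(1-e_j^2)\big]-\delta\sum_i\tau_i^2.\tag{6}$$

The first lemma eliminates the tasks and leaves one variable per worker.

**Lemma 3.3.** *Assume (5) and $0<\delta<1$, and let $A(y)=(\rho y-\delta)_+^2/(2\delta)$. There are real numbers $y_j\le1-e_j$ with $\sum_jy_j=0$ such that*
$$F\le\sum_j\big[A(y_j)-\rho y_j^2-\delta(1-e_j^2)\big].$$

*Proof.* Whenever $q_h>0$, label the last task of $u_h$ in the list schedule with the number $q_h$. Let $r_j$ be the sum of the labels that $u_j$ receives in the other schedule. Then $\sum_jr_j=\sum_jq_j$ and $\sum_jr_j^2\ge\sum_jq_j^2$.

No label exceeds the length of its task, so $1+z_j\ge e_j+r_j$. Thus the numbers $y_j=r_j-z_j$ satisfy both constraints. By (6),
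$$\begin{aligned}F&\le\sum_j\big[(1-\delta)r_j^2-2\delta r_j-\rho(r_j-y_j)^2-\delta(1-e_j^2)\big]\\&=\sum_j\big[-2\delta r_j^2+2r_j(\rho y_j-\delta)-\rho y_j^2-\delta(1-e_j^2)\big].\end{aligned}$$
The maximum of $-2\delta r^2+2r(\rho y-\delta)$ over $r\ge0$ is $A(y)$. ∎

The next lemma shows that only the two extreme contact times matter.

**Lemma 3.4.** *Assume (5), $0<\delta<1$, and $0\le a\le e_j\le b\le1$ for all $j$. If $F>0$, then $\rho a<1$ and $\Psi_k(a,b)>0$ for some $1\le k\le m-1$.*

*Proof.* Let $H(y)=\big(b^2-(1-y)^2\big)_+$. For $0\le k\le m-1$ and $y\in[0,1-a]^k$, define
$$\Phi_k(y)=\sum_{j\le k}\big[A(y_j)-\rho y_j^2-\delta H(y_j)\big]-\frac\rho{m-k}\Big(\sum_{j\le k}y_j\Big)^2-\delta m(1-b^2).$$

Number the workers so that the positive values in Lemma 3.3 are $y_1,\dots,y_k$. Their number is at most $m-1$, because all the values sum to zero. For $j\le k$,
$$e_j^2\le\min\{b,1-y_j\}^2=b^2-H(y_j).$$
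For $j>k$, we have $A(y_j)=0$ and $e_j\le b$. The Cauchy–Schwarz inequality gives $\sum_{j>k}y_j^2\ge(\sum_{j\le k}y_j)^2/(m-k)$. Therefore $0<F\le\Phi_k(y_1,\dots,y_k)$.

Now choose a pair $(k,y)$ that maximizes $\Phi_k(y)$, with $k$ as small as possible. Since $\Phi_0\le0$, we have $k\ge1$. Let $x$ be any coordinate of $y$, let $Y$ be the sum of the others, and put $\ell=m-k$. Deleting this coordinate lowers the value by
$$A(x)-Z(x)-\delta H(x),\tag{7}$$
where
$$Z(x)=\rho\Big[x^2+\frac{(Y+x)^2}\ell-\frac{Y^2}{\ell+1}\Big]=\rho\,\frac{\ell+1}\ell\Big(x+\frac Y{\ell+1}\Big)^2.$$
By the minimality of $k$, expression (7) is positive. Hence $A(x)>Z(x)\ge\rho x^2$. With $v=\rho x-\delta$, this gives $v>0$, $x>0$ and $v/x>\sqrt{2\delta\rho}$.

Moreover, $A'(x)=\rho v/\delta$, and
$$Z'(x)\le\frac{2Z(x)}x<\frac{2A(x)}x=\frac{v^2}{\delta x}.$$
Consequently,
$$A'(x)-Z'(x)>\frac{v(\rho x-v)}{\delta x}=\frac vx>\sqrt{2\delta\rho}>2\delta.$$
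The function $H$ is $2$-Lipschitz on $[0,1]$. If $x<1-a$, a small increase of $x$ would therefore increase (7), and with it $\Phi_k$. This contradicts maximality.

Thus every coordinate equals $1-a$. It follows that $1-\rho a=v>0$, and substitution gives $\Psi_k(a,b)=\Phi_k(y)>0$. ∎

A convexity argument now reduces all instances to the two families of Theorem 3.2.

**Theorem 3.5.** *For all $m\ge2$ and $1\le\kappa\le\infty$, the approximation ratio of LRF on instances with $m$ workers and spread at most $\kappa$ is exactly $R(m,\kappa)$, however ties are broken.*

*Proof.* For the lower bound, take the instances of Theorem 3.2 and raise the weights of the short tasks by a factor arbitrarily close to $1$. LRF must then list them first.

For the upper bound, let $\rho=R(m,\kappa)$, so that $0<\delta<1$. By Lemma 2.1, it suffices to prove $F\le0$ under (5). Suppose that $F>0$. Lemma 3.4, with $b=e_{max}$ and $a=\theta b$, gives $\rho a<1$ and an index $k$ with $\Psi_k(a,b)>0$. Since $0<1-\rho a\le1-a$, comparing the first two terms of (2) yields
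$$\frac1{2\delta}>\frac{\rho m}{m-k}.$$
The function $\psi(t)=\Psi_k(\theta t,t)$ is therefore a quadratic with leading coefficient
$$k\theta^2\Big(\frac{\rho^2}{2\delta}-\frac{\rho m}{m-k}+\delta\Big)+\delta(m-k)>0.$$

Let $t_1=1$ if $\rho\theta<1$, and $t_1=1/(\rho\theta)$ otherwise. In both cases $0\le b\le t_1\le1$. Fact 3.1(i) gives $\psi(0)\le0$. If $\rho\theta<1$, Fact 3.1(ii) gives $\psi(t_1)\le0$. Otherwise the first term of (2) vanishes at $t_1$, and again $\psi(t_1)\le0$. By convexity, $\Psi_k(a,b)=\psi(b)\le0$, a contradiction. ∎

**Corollary 3.6.** *Over all numbers of workers, the approximation ratio of LRF for spread at most $\kappa<\infty$ is*
$$\max\left\{\frac{1+\sqrt2}2,\ 1+\frac{\kappa-1}{\kappa+\sqrt{(\kappa-1)(5\kappa+1)}}\right\}.$$
*It equals $(1+\sqrt2)/2$ if and only if*
$$\kappa\le1+\tfrac12\Big(\sqrt2+\sqrt{3-\sqrt2}\Big)=2.3367\ldots$$
*Over all instances, the ratio is $(3+\sqrt5)/4$.*

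*Proof.* The two terms are the suprema of $K_m$ and $G_m(\kappa)$ over $m$. The second increases in $\kappa$, and it equals the first when $\sigma+1+\sqrt{5+6\sigma}=2+2\sqrt2$. The solution of this equation is $1/\sigma=\frac12(\sqrt2+\sqrt{3-\sqrt2})$. ∎

### 3.3 Tasks with Long Service Times

The bound $2-\frac1m$ in [2] is stated under the hypotheses $\tau_{min}>e_{min}$ and $n\ge m$. The instances of Theorem 3.2 for $\kappa=\infty$ satisfy both, so the exact ratio under these hypotheses is still $R(m,\infty)$. The ratio over all $m$ does improve if the tasks are at least as long as the *largest* contact time, and a weaker condition suffices.

The proof completes a square at $\sqrt2$, as in [10]. As in [9], the squared service times compensate for the contact times. The new step is a charging argument that moves the remaining excess between workers.

**Theorem 3.7.** *If $\tau_{min}\ge e_{max}-e_{min}$, then $WCT_{LRF}\le\frac{1+\sqrt2}2WCT_{OPT}$. No smaller constant is valid for all $m$.*

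*Proof.* Tightness follows from Theorem 3.5 with $\kappa=1$. For the upper bound, let $\rho=(1+\sqrt2)/2$. By Lemma 2.1, we may assume unit ratios.

If $n<m$, keep only the $n$ workers with the smallest contact times, which changes neither cost. Next subtract $e_{min}$ from all contact times. Both costs fall by the same amount, so their ratio does not decrease. Now $0\le e_j\le\tau_{min}$. If ties favor workers without tasks, the list schedule gives every worker a task. After scaling so that $\min_jL_j=1$, condition (5) holds, and $b:=\tau_{min}$ satisfies $e_j\le b\le1$.

Let $\mathcal S_j$ and $\mathcal S_j^*$ be the task sets of $u_j$ in the list schedule and in the optimal schedule. Let $p_j\ge q_j$ be the length of the last task of $\mathcal S_j$. Define $\nu(x)=\rho(x-\sqrt2)_+^2$ and
$$f_j=q_j(q_j-\sqrt2)+\delta e_j^2-\delta\sum_{s_i\in\mathcal S_j}\tau_i^2-\nu(p_j),\qquad g_j=\nu(L_j^*)-\sum_{s_i\in\mathcal S_j^*}\nu(\tau_i).$$
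The function $\nu$ is non-decreasing and superadditive on $[0,\infty)$, so $g_j\ge0$. Substitute
$$\rho(L_j^*)^2\ge\nu(L_j^*)+(2+\sqrt2)L_j^*-(1+\sqrt2)$$
into (4). Using $\sum_jL_j^*=\sum_jL_j$ and $\sum_j\nu(p_j)\le\sum_i\nu(\tau_i)$, we obtain
$$F\le\sum_j(f_j-g_j).\tag{8}$$
Call a task *big* if its length is at least $3/2$, and let $n_j$ be the number of big tasks in $\mathcal S_j^*$. We need three estimates.

(a) *For every $j$, $f_j\le\delta\big(e_j^2-b(1-e_j)\big)\le\delta b$.*

We have $p_j^2-q_j^2\ge b(p_j-q_j)$, and $\tau_i^2\ge b\tau_i$ for the other tasks. Hence $\sum_{s_i\in\mathcal S_j}\tau_i^2\ge q_j^2+b(1-e_j)$. Since $\nu(p_j)\ge\nu(q_j)$, it remains to check that $q(q-\sqrt2)-\delta q^2-\nu(q)\le0$ for $q\ge0$. This is clear for $q\le\sqrt2$. For larger $q$, the expression equals $-2\delta(q-1-\sqrt2)^2$.

(b) *If $p_j<3/2$, then $f_j\le0$.*

If $q_j\le\sqrt2$, this follows from $p_j\ge e_j$. Otherwise $\sqrt2<q_j\le p_j<3/2$, and $f_j\le\frac32(\frac32-\sqrt2)+\delta-2\delta<0$.

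(c) *If $n_j\ge1$, then $g_j\ge\delta(e_j^2+e_j+n_j-1)$.*

Let $x$ be the length of one big task in $\mathcal S_j^*$, and put $y=L_j^*-x$. Since $2\rho(\frac32-\sqrt2)=\delta$,
$$\nu(x+y)-\nu(x)=2\rho(x-\sqrt2)y+\rho y^2\ge\delta y+\rho y^2.$$
Here $y\ge e_j+n_j-1$. Also, $\rho y^2$ is at least $\delta e_j^2$ plus the sum of $\nu(\tau_i)$ over the other tasks of $\mathcal S_j^*$. This proves (c).

By (a) and (c), a worker with $n_j\ge1$ contributes at most
$$\delta\big(-b-(1-b)e_j-(n_j-1)\big)\le-\delta b\,n_j$$
to (8). By (a) and (b), any other worker contributes at most $\delta b$ if its last task in the list schedule is big, and at most $0$ otherwise. There are $\sum_jn_j$ big tasks in all, so $F\le0$. ∎

### 3.4 Online Task Scheduling

In the online model, a task in $\mathcal S_j$ completes at $t_j+t_j'+T_i+\tau_i$. We take all distribution delays $t_j$ and feedback delays $t_j'$ to be independent and exponential, with mean $1/\lambda_j$ for worker $u_j$. An *online policy* fixes the ordered set $\mathcal S_j$ at the first meeting with $u_j$, using only past events. Hence $\mathcal S_j$ is independent of $t_j'$.

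On meeting $u_j$, the version of CosMOS in [2] runs LRF on the remaining tasks and workers and hands $u_j$ its share. It uses the initial workload $1/\lambda_j$ for $u_j$ and $2/\lambda_k-1/\lambda_j$ for every other $u_k$. We assume that ties are broken by fixed indices. The benchmark below is the best online policy, which is weaker than the clairvoyant benchmark of [2].

**Theorem 3.8.** *The expected cost of this version of CosMOS is at most twice that of any online policy. No smaller factor is valid for all $m$.*

*Proof.* The initial workloads are the contact times minus the common amount $1/\lambda_j$, and this shift changes no decision. Deleting a worker and its tasks from a list schedule leaves the list schedule of the rest. CosMOS therefore returns the offline LRF assignment for every order of meetings, and its expected cost is $WCT_{LRF}$.

For $\delta=0$, equation (6) gives $F\le\sum_jq_j^2\le\sum_i\tau_i^2$. By Lemma 2.1, $WCT_{LRF}\le WCT_{OPT}+\frac12\sum_iw_i\tau_i$, as in the classical case [4]. Thus every schedule that an online policy may produce satisfies
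$$WCT_{LRF}\le\sum_j\sum_{s_i\in\mathcal S_j}w_i\Big(\frac2{\lambda_j}+T_i+\frac32\tau_i\Big)\le2\sum_j\sum_{s_i\in\mathcal S_j}w_i\Big(\frac1{\lambda_j}+T_i+\tau_i\Big).$$
Since $\mathcal S_j$ is independent of $t_j'$, the expectation of the last double sum is at most the expected cost of the policy.

For tightness, take one task of weight $1$ and negligible length, with distinct rates close to $1$. In the limit, CosMOS pays $2$, whereas giving the task to the first worker met costs $1+1/m$. ∎

## 4 Lower Bounds for Priority Rules

In Theorem 3.2, LRF would do better by listing the long task first. One might therefore try a ranking that slightly favors long tasks. This section shows that no ranking helps in the worst case.

**Definition 3.** A *priority rule* is given by a total order $\prec$ on all pairs $(\tau,w)$ of positive numbers. It takes the tasks in this order and assigns each to a worker of smallest current workload. Afterwards, it may reorder the tasks of each worker arbitrarily.

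The order need not be continuous, scale-invariant or computable. The idea of the proof is that a slight preference for long tasks must be present at every time scale. By transitivity, these preferences add up to a large one, which is harmful.

**Theorem 4.1.**

*(a) For all $m\ge2$ and $1\le\kappa\le\infty$, every priority rule has approximation ratio at least $R(m,\kappa)$ on instances with $m$ workers and spread at most $\kappa$.*

*(b) For every $\epsilon>0$, there is one fixed set of workers on which every priority rule has approximation ratio at least $(3+\sqrt5)/4-\epsilon$.*

*Proof.* Fix a small $\gamma>0$. We use the following observation in both parts. Suppose that all ratios $w_i/\tau_i$ lie in $[\mu,(1+\gamma)\mu]$. By (1), the rule pays at least $\mu$ times the unit-ratio cost of its list schedule, however it reorders the tasks. The optimum is at most $(1+\gamma)\mu$ times the unit-ratio optimum. So a lower bound for unit ratios carries over with the loss of a factor $1+\gamma$.

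**(a)** Take an instance from Theorem 3.2 with $WCT/WCT_{OPT}\ge R(m,\kappa)-\gamma$. Let $B>1$ be the quotient of its two service times. For $h\ge0$, let $\pi_h$ be the task type with length $B^h$ and ratio $(1+\gamma)^{-h}$.

Suppose that $\pi_{h-1}\prec\pi_h$ for some $h$. Scale the instance so that its service times are $B^{h-1}$ and $B^h$, and use the weights of these two types. The rule lists the short tasks first, so its approximation ratio is at least $(R(m,\kappa)-\gamma)/(1+\gamma)$.

Otherwise $\pi_h\prec\pi_0$ for all $h\ge1$. Set every contact time to $1$, and take $m-1$ tasks of type $\pi_h$ and $N=\lfloor B^h\rfloor$ tasks of type $\pi_0$. The rule gives the long tasks to distinct workers and all short tasks to the remaining worker. It pays at least $N^2/2$. Dividing the short tasks evenly and appending the long tasks to distinct workers costs
$$(1+o(1))\frac{N^2}{2m}+O\big(m(1+\gamma)^{-h}N^2\big)$$
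as $h\to\infty$. The approximation ratio is then at least $m>R(m,\kappa)$. Letting $\gamma\to0$ proves (a).

**(b)** Choose an integer $B\ge40$ and an integer $d$ with $(1+\gamma)^{-d}\le1/100$. The workers form levels $0,\dots,d$. Level $h$ has contact time $B^h$, and levels $0,\dots,h$ together contain $B^h$ workers. The type $\pi_h$ now has length $\varphi B^h$ and ratio $(1+\gamma)^{-h}$.

For a given $h\ge1$, divide all times and weights by $B^h$, and put $k=B^{h-1}$. There are then $k$ *early* workers with contact time at most $1/B$, and $(B-1)k$ workers with contact time $1$. Any further workers have contact time at least $B$.

Suppose that $\pi_{h-1}\prec\pi_h$ for some $h\le d$. Take $k\lceil B/\varphi\rceil$ tasks of type $\pi_{h-1}$, which have length $\varphi/B$, and $k$ tasks of type $\pi_h$, which have length $\varphi$. We estimate the costs for unit ratios.

The short tasks have total length at least $k$, and only $k$ workers are available before time $1$. The weight of the short tasks unfinished at time $t\le1$ is thus at least $k(1-t)$, so they cost at least $k/2$. Some short task completes at time $1$ or later. Since start times do not decrease along the list, no long task starts before $1-\varphi/B$. The list schedule therefore costs at least
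$$k\big(\tfrac12+\varphi(1+\varphi)-O(1/B)\big).$$
Giving each long task to its own early worker, and each short task to its own worker of level $h$, costs at most $k(\varphi^2+1+O(1/B))$. The implied constants are absolute. By (3), the approximation ratio of the rule is at least
$$\frac1{1+\gamma}\Big(\frac{3+\sqrt5}4-O(1/B)\Big).$$

Otherwise $\pi_d\prec\pi_0$. Use the scaling for $h=d$, and choose an integer $N$ such that $v=N\varphi B^{-d}$ lies in $[\frac15,\frac14]$. Take $k$ tasks of type $\pi_d$ and $kN$ tasks of type $\pi_0$. The rule gives one long task to each early worker. The smallest workload in level $d$ never exceeds $5/4<\varphi$, so all short tasks go to that level. The rule pays at least $kv$. Giving each early worker $N$ short tasks followed by one long task costs at most
$$k\Big[v\Big(v+\frac1B\Big)+\frac{\varphi(\varphi+1)}{100}\Big]\le\frac{kv}2.$$
The approximation ratio is then at least $2$. Taking $\gamma$ small and $B$ large proves (b). ∎

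The workers in (b) are fixed before the order is chosen. The bound therefore also applies to rules whose order depends on the contact times.

## 5 A Lower Bound for the Interval-indexed Approach

The randomized and deterministic algorithms of [2] are analyzed against linear program (7) of that paper. Its variable $y_{ij\ell}$ is the fraction of the $\ell$th time interval that $u_j$ spends on $s_i$. The following example shows that no such analysis can match Theorem 3.5.

**Theorem 5.1.** *For every $m$, there is an instance with $m$ workers on which $WCT_{OPT}$ is at least $\frac{3m}{2m+1}$ times the value of this linear program.*

*Proof.* For a single task that uses only the first interval $[0,1]$, the constraints are
$$0\le y_{1j0}\le1,\qquad\sum_jy_{1j0}=\tau_1,\qquad C_1=\sum_jy_{1j0}\Big(\frac{e_j+1/2}{\tau_1}+\frac12\Big)\ge\tau_1.$$
Take $w_1=1$, $\tau_1=m$, and $e_j=m/2$ for all $j$. Setting every $y_{1j0}$ to $1$ is feasible and has value $m+\frac12$. Every schedule costs $3m/2$. ∎

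## 6 Results and Discussion

Table 1 evaluates the formula of Theorem 3.5.

**Table 1.** The exact ratio $R(m,\kappa)$, rounded to four decimals.

| | $\kappa\le2$ | $\kappa=3$ | $\kappa=5$ | $\kappa=30$ | $\kappa=\infty$ |
|---|---|---|---|---|---|
| $m=2$ | 1.1830 | 1.1830 | 1.1830 | 1.1908 | 1.1937 |
| $m=3$ | 1.2060 | 1.2060 | 1.2105 | 1.2341 | 1.2385 |
| $m=10$ | 1.2071 | 1.2204 | 1.2494 | 1.2835 | 1.2901 |
| All $m$ | 1.2071 | 1.2310 | 1.2632 | 1.3015 | 1.3090 |
| Bound of [3] | 1.5 to 2 | 3 | 5 | 30 | $\infty$ |

A moderate spread does not change the worst case at all. Beyond a threshold that depends on $m$, the instance with one frequently met worker becomes the worst one. The default synthetic setting of [2] has ten workers with rates in $[1,30]$. For this range of rates, the previous guarantee is $30$ and the exact ratio is about $1.2835$.

## 7 Concluding Remarks

Unequal contact times raise the approximation ratio of LRF from $(1+\sqrt2)/2$ to $(3+\sqrt5)/4$. We determined the ratio for every number of workers and every bound on the spread, which answers the question about LRF in [2]. We also showed that no deterministic priority rule with least-loaded assignment does better.

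Two questions remain open. First, Theorem 4.1 does not cover randomized orders or orders that depend on the whole task set. It would be useful to know their best ratio when the contact times are unknown. Second, for a fixed $m$, the ratio under the hypothesis of Theorem 3.7 lies between $K_m$ and $(1+\sqrt2)/2$, and we have not determined whether it equals $K_m$.
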